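# On-policy divergence of temporal difference learning with shrinking kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel TD(0) algorithm of Barty, Roy and Strugarek updates a value function with bumps of decreasing width. Its convergence theorem contains a bias assumption that involves the iterates themselves. We ask whether this assumption can be removed in a favourable setting: the state space is a torus, the invariant law is uniform, and the samples are independent and on-policy. The kernel is continuous, even and rapidly decreasing, and its Fourier transform has power decay.

For the tuning $\varepsilon_k=k^{-b}$, $\gamma_k=ck^{b-1}$, with $0<b<1$, we obtain an exact answer. The algorithm converges for all $c>0$ and all such problems if and only if the Fourier transform of the kernel is nonincreasing along every ray. Otherwise, for large $c$, a discount factor close to one and any nonconstant continuous cost, the iterates are almost surely unbounded for a Baire-generic uniformly ergodic chain. This happens even for positive unimodal kernels with a strictly positive transform.

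The Gaussian kernel satisfies the condition. We show that it nevertheless diverges in the same sense under a specially constructed monotone tuning that meets all the stepsize conditions of the original theorem.

**Keywords:** TD Learning, Kernel Approximation, Stochastic Approximation, Divergence

## 1. Introduction

Temporal difference learning with a fixed finite basis converges when the states are drawn from the invariant law [Tsitsiklis and Van Roy, 1997], but it retains an approximation error. To remove this error, [Barty et al., 2005] update the value function with kernels whose bandwidth tends to zero. The method was developed further for Q-learning and option pricing in [Barty et al., 2006, 2008].

Theorem 2.6 of [Barty et al., 2005] proves convergence in $L^2$ under conditions on the stepsizes, a bound on the kernels, and an assumption numbered (2.7a). The last requires that smoothing the current Bellman residual create a bias of order $\varepsilon_k$. It is an assumption on the trajectory, and one would like to dispense with it.

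There are good reasons to expect this to be possible. Tabular TD(0), the formal limit of the method, is stable. For a fixed positive definite kernel the mean dynamics are dissipative, and [Berthier et al., 2022] prove convergence of regularized TD with a fixed universal kernel. For regression, [Allerbo, 2023] gives generalization bounds under a decreasing bandwidth. The classical examples of divergence use off-policy samples [Baird, 1995] or a nonlinear parametrization [Tsitsiklis and Van Roy, 1997; Brandfonbrener and Bruna, 2019], and neither is present here.

We show that the decrease of the bandwidth is itself a source of instability. On the torus, and for the Robbins-Monro tuning described in the abstract, we determine exactly which kernels of our class are safe. The criterion is monotonicity of the Fourier transform along rays, which is strictly stronger than positive definiteness. An arbitrarily small violation causes divergence, provided that the stepsize constant is large and the discount factor is close to one. To our knowledge, neither this criterion nor an on-policy counterexample for the Gaussian kernel was known. The divergence results are the main contribution. The convergence statement uses standard energy and small-gain arguments, and shows that the criterion is exact.

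Section 2 states the results and proves the convergence statement. Section 3 reduces divergence to the construction of finite dimensional linear systems with large gain. Section 4 constructs these systems, first for non-monotone transforms and then for the Gaussian kernel.

## 2. Learning with kernels

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb T^d,dx)$. A Markov chain with uniform invariant law is described by the law $\nu$ of one stationary transition $(\xi,w)$. Its transition operator $\Pi J(x)=\mathbb E[J(w)\mid\xi=x]$ has norm one.

For $0\le p<1$, let $\mathcal P_p$ be the set of laws $\nu\ge p\,dx\,dy$ with uniform marginals. It is compact and metrizable for weak convergence. When $p>0$, its chains satisfy Doeblin's condition and are uniformly ergodic. Given a continuous cost $g$ and $\alpha\in[0,1)$, the cost-to-go is the bounded function $J^*=(I-\alpha\Pi)^{-1}g$.

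**Assumption 2.1.** The kernel $K:\mathbb R^d\to\mathbb R$ is continuous and even, has integral one, and decays faster than every power. Its transform $m(v)=\int K(x)e^{-2\pi iv\cdot x}dx$ satisfies $|m(v)|\le C|v|^{-\beta}$ for some $\beta>0$.

This assumption is in force throughout. Put $\kappa_h(x)=h^{-d}\sum_{n\in\mathbb Z^d}K((x+n)/h)$. Given bandwidths $h_k\in(0,1]$ and stepsizes $\gamma_k>0$, set
$$\varepsilon_k=h_k^d,\qquad \eta_k=\gamma_k\varepsilon_k,\qquad t_k=\sum_{j<k}\eta_j,\qquad K_k(x,y)=\varepsilon_k\kappa_{h_k}(x-y).$$

**Algorithm 2.2** [Barty et al., 2005]**.** Start from $J_0=0$. At step $k\ge0$, draw $(\xi_{k+1},w_{k+1})$ from $\nu$, independently of the past, and set
$$J_{k+1}=J_k+\gamma_k\big(g(\xi_{k+1})+\alpha J_k(w_{k+1})-J_k(\xi_{k+1})\big)K_k(\xi_{k+1},\cdot).$$

A tuning $(\gamma_k,h_k)$ is *admissible* if $h_k$ is nonincreasing, tends to zero, and
$$\sum_k\gamma_k\varepsilon_k=\infty,\qquad\sum_k\gamma_k^2\varepsilon_k<\infty,\qquad\sum_k\gamma_k\varepsilon_k^2<\infty.\tag{2.1}$$
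These are the stepsize conditions of the original theorem. They imply $\eta_k\to0$. The tuning has *speed* $\theta$ if $\ln(h_k/h_{k+1})/\eta_k\to\theta$. For $0<b<1$ and $c>0$, the tuning
$$\varepsilon_k=(k+1)^{-b},\qquad\gamma_k=c(k+1)^{b-1}\tag{2.2}$$
is admissible and has speed $b/(cd)$.

**Definition 2.3.** The algorithm *diverges generically above* $\alpha_0\in(0,1)$ if the following holds for every nonconstant continuous $g$ and all $\alpha,p\in[0,1)$ with $\alpha(1-p)>\alpha_0$. For every $\nu$ in a dense $G_\delta$ subset of $\mathcal P_p$,
$$\limsup_{k\to\infty}\|J_k-J^*\|=\infty\quad\text{almost surely}.$$

We call $m$ *monotone* if $r\mapsto m(rv)$ is nonincreasing on $[0,\infty)$ for every $v\in\mathbb R^d$.

**Theorem 2.4.**

*(i) If $m$ is monotone, then $\|J_k-J^*\|\to0$ almost surely for every admissible tuning of positive speed, every $\nu\in\mathcal P_0$, every continuous $g$ and every $\alpha\in[0,1)$.*

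*(ii) If $m$ is not monotone, there is $\theta_0>0$ with the following property. For each $\theta\in(0,\theta_0)$ there is $\alpha_0<1$ such that, with any admissible tuning of speed $\theta$, the algorithm diverges generically above $\alpha_0$.*

*In particular, for fixed $b$, the tuning (2.2) gives convergence for all $c,\nu,g,\alpha$ if and only if $m$ is monotone.*

**Theorem 2.5.** *Let $K$ be the standard Gaussian density. There are $\alpha_0<1$ and an admissible tuning, with $\gamma_k$ also nonincreasing to zero, for which the algorithm diverges generically above $\alpha_0$.*

**Remark 2.6** (Examples)**.** The Gaussian and Matérn kernels have monotone transforms. The triangular and Epanechnikov kernels do not. For $d=1$, average the triangular density with the $\mathcal N(0,\epsilon^2)$ density. This kernel is positive and unimodal, and
$$m(v)=\tfrac12\Big(\frac{\sin\pi v}{\pi v}\Big)^2+\tfrac12e^{-2\pi^2\epsilon^2v^2}>0.$$
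For small $\epsilon$ we have $m(3/2)>m(1)$, so part (ii) applies.

**Remark 2.7** (The bias assumption)**.** We have $\|\kappa_{h_k}\|^2\le C/\varepsilon_k$. After moving a constant from $\varepsilon_k$ to $\gamma_k$, our examples therefore satisfy every hypothesis of [Barty et al., 2005, Theorem 2.6] other than (2.7a). They do not contradict that theorem. They show that (2.7a) cannot be deleted from it, even for the Gaussian kernel.

Let $S_k$ be convolution with $\kappa_{h_k}$. It multiplies the frequency $n\in\mathbb Z^d$ by $m(h_kn)$. The algorithm reads
$$J_{k+1}=J_k+\eta_kS_k(g+\alpha\Pi J_k-J_k)+\mu_{k+1},\tag{2.3}$$
where the $\mu_{k+1}$ are martingale differences. Write $\mathbb E^k$ for expectation given the first $k$ samples. Both marginals of $\nu$ are uniform, so for $\phi\in L^2$,
$$\mathbb E^k\|\mu_{k+1}\|^2\le C\gamma_k^2\varepsilon_k(1+\|J_k\|^2),\qquad \mathbb E^k\langle\phi,\mu_{k+1}\rangle^2\le C\eta_k^2\|S_k\phi\|_\infty^2(1+\|J_k\|^2).\tag{2.4}$$

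**Proof of Theorem 2.4 (i):** Monotonicity gives $0\le m\le1$. Start at an index $k_0$ beyond which $\eta_k\le1$ and $\ln(h_k/h_{k+1})\ge\theta\eta_k/2$. Put $e_k=J_k-J^*$, and define
$$r_{k_0}=e_{k_0},\qquad r_{k+1}=(I-\eta_kS_k)r_k+\mu_{k+1}.$$
Then $e=r+\alpha\mathcal V\Pi e$, where
$$(\mathcal Vu)_k=\sum_{k_0\le j<k}\eta_jV_{kj}u_j,\qquad V_{kj}=S_j\prod_{j<i<k}(I-\eta_iS_i).$$

First, $\mathcal V$ is a contraction for the norm $(\sum_k\eta_k\|u_k\|^2)^{1/2}$ on every finite horizon. Indeed, fix a frequency $n$ and let $m_k=m(h_kn)$, a nondecreasing sequence. The corresponding coefficients of $u$ and $x=\mathcal Vu$ satisfy $x_{k+1}=(1-\eta_km_k)x_k+\eta_km_ku_k$. By convexity, when $m_k>0$,
$$\frac{|x_{k+1}|^2}{m_{k+1}}\le\frac{|x_k|^2}{m_k}+\eta_k(|u_k|^2-|x_k|^2).$$
Sum from the first index with $m_k>0$, up to which $x$ vanishes.

Second, $\|V_{kj}\|\le Ce^{-c\ell}$ for some $c>0$, where $\ell=t_k-t_j$. If $h_j|n|\ge e^{\theta\ell/8}$, this follows from the decay of $m$. Otherwise $h_i|n|\le e^{-\theta\ell/8}$ whenever $t_i\ge t_j+\ell/2$. For large $\ell$ these indices have $m_i\ge1/2$, and the product gives the bound.

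By Schur's test, conjugating $\mathcal V$ with the weights $e^{\epsilon t_k}$ changes it by $O(\epsilon)$ in norm. Choose $\epsilon<c/2$ so that $\alpha\mathcal V\Pi$ remains a strict contraction. The weighted norm of $e$ is then bounded by a constant times that of $r$. Substituting in $e=r+\alpha\mathcal V\Pi e$ and using Cauchy-Schwarz, we get
$$\|e_k\|^2\le2\|r_k\|^2+C\sum_{k_0\le j<k}\eta_je^{-2\epsilon(t_k-t_j)}\|r_j\|^2.\tag{2.5}$$

Also $\mathbb E^k\|r_{k+1}\|^2\le\|r_k\|^2+\mathbb E^k\|\mu_{k+1}\|^2$. With (2.4) and (2.5), this gives
$$\mathbb E\|e_k\|^2\le C+C\sum_{j<k}\gamma_j^2\varepsilon_j\,\mathbb E\|e_j\|^2.$$
By Gronwall's lemma $\mathbb E\|e_k\|^2$ is bounded, so $\sum_k\mathbb E\|\mu_k\|^2<\infty$. Hence $\|r_k\|^2$ converges almost surely [Robbins and Siegmund, 1971].

For each $j$, the product $\prod_{j\le i<k}(I-\eta_iS_i)$ tends strongly to zero. Orthogonality of the $\mu_k$ and dominated convergence give $\mathbb E\|r_k\|^2\to0$. Thus $r_k\to0$ almost surely, and (2.5) concludes. □

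## 3. Finite dimensional analysis

Fix $\zeta\in\mathbb Z^d\setminus\{0\}$ and define the *profile*
$$a(s)=m(e^{-s}\zeta),\qquad a(-\infty)=0.$$
It is smooth and bounded, $|a(s)|\le Ce^{\beta s}$, and $a(s)=1+O(e^{-s})$ as $s\to+\infty$. At bandwidth $e^{-s}$, the frequency $e^\tau\zeta$ is learned at rate $a(s-\tau)$.

A *clock* is a nondecreasing function $\sigma:(-\infty,0]\to[-\infty,\infty)$ with $\int e^{\beta\sigma}dt<\infty$. A *model* consists of a clock, real numbers $\tau_1,\dots,\tau_n$, a real $n\times n$ matrix $B$ and a unit vector $z$. Its state solves
$$\dot x=D(\sigma(t))(z+Bx-x),\qquad x(-\infty)=0,\qquad D(s)=\operatorname{diag}\big(a(s-\tau_i)\big).\tag{3.1}$$

Given a tuning, let $\bar\sigma=\ln(1/h_k)$ on $[t_k,t_{k+1})$ and $\bar\sigma=-\infty$ on $(-\infty,0)$. The tuning *reproduces* $\sigma$ if there are $k_r\to\infty$ and $L_r\to\infty$ such that
$$\int_{-\infty}^0\big|e^{\beta(\bar\sigma(t_{k_r}+t)-L_r)}-e^{\beta\sigma(t)}\big|\,dt\longrightarrow0.\tag{3.2}$$
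An admissible tuning of speed $\theta>0$ reproduces $\sigma(t)=\theta t$. To see this, take $k_r=r$ and $L_r=\ln(1/h_r)$. Then $\bar\sigma(t_r+t)-L_r$ tends to $\theta t$ and is at most $\theta t/2+C$.

**Proposition 3.1.** *Fix an admissible tuning and $\alpha_0\in(0,1)$. Suppose that $|x(0)|$ is unbounded over the models with $\|B\|\le\alpha_0$ whose clock is reproduced by the tuning. Then the algorithm diverges generically above $\alpha_0$.*

The matrix $B$ has no positivity property, so we must embed it in a Markov operator. We use the asymptotic normality of sparse trigonometric sums, an idea going back to [Salem and Zygmund, 1947], together with Mehler's coupling of Gaussian vectors.

**Lemma 3.2.** *Let $N\ge1$ be an integer, $\tau_1,\dots,\tau_n\in\mathbb R$ and $L_r\to\infty$. For large $r$ there are orthonormal families $\phi^r=(\phi_1^r,\dots,\phi_n^r)$ such that:*

*(i) $\phi_i^r$ is a combination of functions $\cos(2\pi l\zeta\cdot x)$, where the $l$ are positive multiples of $N$ and $\ln l=L_r+\tau_i+o(1)$ uniformly;*

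*(ii) for uniform $\xi$, the law of $\phi^r(\xi)$ tends to $\mathcal N(0,I)$ in the quadratic Wasserstein distance.*

**Proof:** Fix $q$. Choose rationally independent numbers $\lambda_{ij}\in[e^{\tau_i},e^{\tau_i+1/q}]$, for $i\le n$ and $j\le q$, and put
$$l_{ij}=N\lfloor e^{L_r}\lambda_{ij}/N\rfloor,\qquad\phi_i^r(x)=\sqrt{2/q}\,\sum_{j\le q}\cos(2\pi l_{ij}\zeta\cdot x).$$
Every fixed nontrivial integer combination of the $l_{ij}$ is nonzero for large $r$. So the $l_{ij}$ are eventually distinct, and the phases $l_{ij}\zeta\cdot\xi$ modulo one converge in law to independent uniform variables. Let $q$ grow slowly enough with $r$ and apply the central limit theorem. The second moments are exactly those of the limit, which gives (ii). □

**Proof of Proposition 3.1:** Fix $g,\alpha,p$ as in Definition 2.3. For an integer $M\ge1$, let
$$O_M=\{\nu\in\mathcal P_p:\ \mathbb P_\nu(\sup_k\|J_k\|>M)>1-1/M\}.$$
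Each $\|J_k\|$ is a continuous function of finitely many samples. By the portmanteau theorem $O_M$ is open. By Baire's theorem it suffices to prove that $O_M$ is dense.

*Step 1: the chain.* Fix $\nu_0=p\,dx\,dy+(1-p)\nu_1\in\mathcal P_p$. Divide the torus into $N^d$ equal cubic cells, and let $Q$ be the orthogonal projection on functions that are constant on cells. We use laws
$$\nu=(1-p-\epsilon)\nu'+\big(p+\epsilon+\epsilon f(x)\chi(y)\big)\,dx\,dy.\tag{3.3}$$
Under $\nu'$, the pair of cells containing $(\xi,w)$ has the same law as under $\nu_1$. The relative positions $(U_0,U_1)$ in these cells are independent of the cells and have uniform marginals. The functions $f,\chi$ have mean zero and are bounded by one, and $f$ is a function of $Nx$ modulo one.

All these laws belong to $\mathcal P_p$. They lie in any prescribed neighbourhood of $\nu_0$ once $N$ is large and $\epsilon>0$ is small. Fix such $N$ and $\epsilon$, with $Qg$ nonconstant and $\varrho:=\alpha(1-p-\epsilon)\ge\alpha_0$.

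We have $Q\Pi=\bar\Pi Q$, where the contraction $\bar\Pi=Q\Pi Q$ does not depend on $f$, $\chi$ or the law of $(U_0,U_1)$. The function $\bar J=(I-\alpha\bar\Pi)^{-1}Qg$ is nonconstant. Choose $\chi$, constant on cells, with $\langle\chi,\bar J\rangle>0$, and put
$$c_0=\tfrac12\alpha\epsilon e^{-1/2},\qquad c_1=c_0\langle\chi,\bar J\rangle.$$
Now choose a model as in the hypothesis with $c_1|x(0)|>M$. Take $k_r,L_r$ from (3.2) and $\phi=\phi^r$ from Lemma 3.2. Write $\phi(x)=\varphi(Nx)$. Below, $o(1)$ refers to $r\to\infty$.

Couple a uniform variable $U$ with a standard normal vector $Z$ so that $\mathbb E|\varphi(U)-Z|^2=o(1)$. Draw $(U_1,Z_1)$ from this coupling. With $B'=B/\varrho$ and an independent standard normal vector $Z'$, set
$$Z_0=B'Z_1+(I-B'B'^{\top})^{1/2}Z'.$$
This vector is standard normal. Draw $U_0$ from the conditional law of $U$ given $Z=Z_0$. Finally, let $f$ be $\frac12\sin(z\cdot\phi)$ minus its mean. This defines $\nu$, which depends on $r$.

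By Cauchy-Schwarz, $\mathbb E_{\nu'}[\phi(\xi)J(w)]=B'\langle\phi,J\rangle+o(1)\|J\|$. Moreover $\langle\phi,f\rangle\to\frac12\mathbb E[Z\sin(z\cdot Z)]=\frac12e^{-1/2}z$. Hence, uniformly in $J\in L^2$,
$$\alpha\langle\phi,\Pi J\rangle=B\langle\phi,J\rangle+c_0\langle\chi,J\rangle z+o(1)\|J\|.\tag{3.4}$$

*Step 2: the cell averages.* Let $H$ be the first $k$ with $\|J_k\|>M$. By (2.3), for $k<H$,
$$QJ_{k+1}-\bar J=\big(I-\eta_k(I-\alpha\bar\Pi)\big)(QJ_k-\bar J)+O\big(\eta_k\|Q(S_k-I)\|\big)+Q\mu_{k+1}.$$
The first operator has norm at most $1-(1-\alpha)\eta_k$ once $\eta_k\le1$. Since $Q$ has finite rank, $\|Q(S_k-I)\|\to0$. By (2.4), the stopped noise has summable variances, uniformly in $r$. Variation of constants gives
$$\lim_{k\to\infty}\ \sup_r\ \mathbb E\big[1_{k<H}\|QJ_k-\bar J\|\big]=0.\tag{3.5}$$

*Step 3: the high frequencies.* Put $D_k=D(\ln(1/h_k)-L_r)$, which tends to zero for each fixed $k$. The continuity of $a$, the bound $|a(s)|\le Ce^{\beta s}$, (3.2) and Lemma 3.2 (i) give, by dominated convergence,
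$$\sum_{k<k_r}\eta_k\|D_k\|\le C,\qquad\sum_{k<k_r}\eta_k\|S_k\phi-D_k\phi\|\to0.\tag{3.6}$$
They also give $D(\bar\sigma(t_{k_r}+\cdot)-L_r)\to D(\sigma)$ in $L^1(-\infty,0)$.

Let $y_k=\langle\phi,J_k\rangle$, and note that $\langle\phi,g\rangle\to0$. By (2.3) and (3.4), for $k<H$,
$$y_{k+1}=y_k+\eta_kD_k(c_1z+By_k-y_k)+E_k+\langle\phi,\mu_{k+1}\rangle,\tag{3.7}$$
where
$$|E_k|\le C\eta_k\|S_k\phi-D_k\phi\|+C\eta_k\|D_k\|\big(o(1)+\|QJ_k-\bar J\|\big).$$
By (3.5) and (3.6), $\mathbb E\sum_{k<k_r\wedge H}|E_k|\to0$.

Next, $\|S_k\phi_i\|_\infty\le\|\kappa_{h_k}\|\le C\varepsilon_k^{-1/2}$. For fixed $k$ we also have $\|S_k\phi_i\|_\infty\to0$, since only the Fourier tail of $\kappa_{h_k}$ contributes. By (2.1), (2.4) and dominated convergence, the total variance of the stopped noise in (3.7) tends to zero.

The propagators of (3.7) are deterministic, and they are uniformly bounded by (3.6). Without its last two terms, (3.7) is an Euler scheme for $c_1$ times the solution of (3.1). Since $\max_{k<k_r}\eta_k\|D_k\|\to0$, Gronwall's lemma shows that this scheme converges.

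Therefore, on $\{H>k_r\}$, we have $y_{k_r}=c_1x(0)+o(1)$ in probability. On the same event, Bessel's inequality gives $|y_{k_r}|\le M<c_1|x(0)|$. So $\mathbb P(H>k_r)\to0$, and $\nu\in O_M$ for large $r$. □

Our models will have no feedback. Each coordinate of (3.1) is a *filter* $u\mapsto x$, defined by $\dot x=a(\sigma-\tau)(u-x)$ and $x(-\infty)=0$. A *line* of length $n$ consists of $n$ filters in series. A *cascade* is a finite sequence of layers, each a finite family of lines.

The first layer receives a constant vector. Each later layer receives a fixed linear contraction of the output of the preceding one. The *gain* is the norm of the last output at time zero, divided by the norm of the constant input.

**Lemma 3.3.** *Suppose that a cascade has $q$ layers, lines of length at most $\bar n$, and gain $\mathsf g$. For every $\alpha_0\in(0,1)$ there is a model with the same clock, $\|B\|\le\alpha_0$ and $|x(0)|\ge\alpha_0^{\bar nq}\mathsf g$.*

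**Proof:** In each line, of length $n$ say, multiply the output of every filter by $\alpha_0^{\bar n/n}\le\alpha_0$ before passing it on. Every layer is then attenuated by $\alpha_0^{\bar n}$. Up to permutations of rows and columns, the connection matrix $B$ is a direct sum of contractions multiplied by these weights. □

## 4. Applications

Throughout this section, $\Gamma_n$ is a sum of $n$ independent standard exponential variables. For functions of time we write $\hat u(\omega)=\int u(s)e^{-i\omega s}ds$.

### 4.1. Kernels with a non-monotone transform

Suppose that $m$ is not monotone. By continuity, monotonicity fails in a rational direction. We can thus choose $\zeta$ so that $a'<0$ somewhere.

Use the clock $\theta t$ and the variable $s=\theta t$, and put $A(s)=\int_{-\infty}^sa$. The filter with $\tau=0$ is
$$Gu(s)=\frac1\theta\int_{-\infty}^sa(r)e^{-(A(s)-A(r))/\theta}u(r)\,dr.$$
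For each fixed $\theta$ there are $C,c>0$ such that
$$|a(r)|e^{-(A(s)-A(r))/\theta}\le Ce^{-c(s-r)},\qquad r\le s.\tag{4.1}$$
Indeed, $A(s)-A(r)$ is bounded below. If $r\le-(s-r)/2$, we use the decay of $a$. Otherwise $A(s)-A(r)\ge(s-r)/2-C$. In particular, $G$ is bounded on $L^1$ and on $L^2$.

The central step is to find signals whose total power is amplified at every frequency at once.

**Proposition 4.1.** *For every sufficiently small $\theta>0$ there are $\Omega>0$, finitely many real Schwartz functions $u_l\ne0$ with $\hat u_l$ supported in $[-\Omega,\Omega]$, and integers $n_l\ge1$, such that*
$$\sum_l|\widehat{G^{n_l}u_l}|^2>\sum_l|\hat u_l|^2\quad\text{on }[-\Omega,\Omega].\tag{4.2}$$

When $a\ge0$, a long line acts as a delay. A change of rate then stretches or compresses the signal passing through it, and non-monotonicity makes both effects available. Dilations alone do not suffice, because they preserve $\int|\omega||\hat u|^2d\omega$. Changing this quantity requires a third derivative, as suggested by the Möbius invariance of the $H^{1/2}$ seminorm (see [Nag and Sullivan, 1995]). The next lemma provides the sign we need.

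**Lemma 4.2.** *Suppose that $a\ge0$, and put $\rho=1/a$ on $\{a>0\}$. There are points $s_\pm$ with*
$$\rho'(s_+)>0>\rho'(s_-),\qquad\frac{\rho'''(s_+)}{\rho'(s_+)}<\frac{\rho'''(s_-)}{\rho'(s_-)}.$$

**Proof:** The derivative $a'$ takes both signs, necessarily at points where $a>0$. If the conclusion fails, there is a real $c_0$ with $\rho'''\ge c_0\rho'$ wherever $\rho'\ne0$. This inequality extends to all of $\{a>0\}$, by continuity on the closure of $\{\rho'\neq0\}$ and trivially elsewhere. So $\rho''-c_0\rho$ is nondecreasing on the last component $(s_*,\infty)$ of $\{a>0\}$.

Fix $s_1>s_*$. On $(s_*,s_1]$ we have $\rho''\le\max(c_0,0)\rho+C$ and $\rho>0$. Integrating twice from $s_1$ and applying Gronwall's lemma, we see that $\rho$ cannot blow up at a finite point. Hence $s_*=-\infty$.

If $c_0\le0$, then $\rho$ grows at most quadratically at $-\infty$, which contradicts $a\le Ce^{\beta s}$. So $c_0>0$, and $\rho'$ is convex wherever it is positive. Its positive part is then a nonzero convex function on $\mathbb R$, and it exceeds a positive constant on a half-line. A right half-line contradicts $\rho(+\infty)=1$, and a left half-line contradicts $\rho>0$. □

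Let $\mathcal U$ be the set of real even functions $U$ with $\hat U\in C_c^\infty(-1,1)$. Put $\delta=\theta^{1/6}$. For $u(s)=U((s-s_0)/\delta)$, define
$$\Phi(\omega)=\delta^{-2}\big(|\widehat{G^nu}(\omega/\delta)|^2-|\hat u(\omega/\delta)|^2\big).$$

**Lemma 4.3.** *Suppose that $a\ge0$, $a(s_0)>0$ and $U\in\mathcal U$. The following hold uniformly in $\omega$ as $\theta\to0$.*

*(i) Let $s_1>s_0$, $a(s_1)>0$, $\lambda=a(s_1)/a(s_0)$ and $n=\lceil(A(s_1)-A(s_0))/\theta\rceil$. Then*
$$\Phi(\omega)\to F_{U,\lambda}(\omega):=\lambda^{-2}\hat U(\omega/\lambda)^2-\hat U(\omega)^2.$$

*(ii) Let $n=1$ and $\psi(\omega)=\omega\hat U(\omega)$. Then*
$$\Phi=2\theta\rho'(s_0)\hat U\psi'-\tfrac13\theta\delta^2\rho'''(s_0)\hat U\psi'''+o(\theta\delta^2).$$

**Proof:** Since $a\ge0$, Fubini's theorem gives $\int a|G^nf|\le\int a|f|$. Also $|G^nf(s)|\le\|f\|_\infty\min(1,A(s)/\theta)$. Fix a large $S$, with $a\ge1/2$ on $[S,\infty)$. Using the first bound to the right of $S$ and the second to its left, we get
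$$\|G^nf\|_1\le C(\|f\|_1+|\ln\theta|\,\|f\|_\infty),\tag{4.3}$$
uniformly in $n$ and $\theta\le1/2$.

Multiply $u$ by a fixed smooth cutoff, equal to one near $s_0$ and supported in a small interval where $a>0$. Call the result $f$. By (4.3), $\|G^n(u-f)\|_1$ is smaller than every power of $\delta$.

(i) Write $f=F\circ A$, with $F$ supported near $A(s_0)$. Changing variables in the definition of $G$ gives
$$G^nf=W\circ A,\qquad W(b)=\mathbb E\,F(b-\theta\Gamma_n).$$
We have $F(A(s_0)+\delta t)\to U(t/a(s_0))$ in $L^1(dt)$. The variable $\theta\Gamma_n$ has mean $A(s_1)-A(s_0)+O(\theta)$ and variance $O(\theta)=o(\delta^2)$. Hence $W(A(s_1)+\delta t)\to U(t/a(s_0))$ in $L^1(dt)$.

On a small interval $I$ around $s_1$, the map $A$ is a diffeomorphism. The part of $G^nf(s_1+\delta t)$ coming from $I$ therefore tends to $U(\lambda t)$ in $L^1(dt)$.

The rest is negligible if the cutoff has small enough support. To the left of that support, $G^nf$ vanishes. On $[S,\infty)$, its integral is $o(\delta)$, because $a\ge1/2$ there. On the remaining bounded set outside $I$, it is $O(\theta)$ by Chebyshev's inequality. Taking Fourier transforms proves (i).

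(ii) The compactly supported function $x=f-\theta\rho f'$ satisfies $x+\theta\rho x'=f-\theta^2\rho(\rho f')'$. Thus $Gf-x=\theta^2G(\rho(\rho f')')$, whose $L^1$ norm is $O(\theta^2\delta^{-2}|\ln\theta|)$ by (4.3). Rescale and expand $\rho$. In $L^1(dt)$,
$$Gu(s_0+\delta t)=U(t)-\frac\theta\delta\sum_{j=0}^3\frac{\rho^{(j)}(s_0)}{j!}\delta^jt^jU'(t)+O(\theta\delta^3|\ln\theta|).$$
The terms $j=0,2$ are odd, so their transforms are purely imaginary. They contribute only $O(\theta^2/\delta^2)=o(\theta\delta^2)$ to the squared modulus. The transforms of $tU'$ and $t^3U'$ are $-\psi'$ and $\psi'''$, which gives (ii). □

**Proof of Proposition 4.1:** *First case: $a\ge0$.* Fix $U_0\in\mathcal U$ with $\hat U_0(0)\ne0$. Put $\psi=\omega\hat U_0$ and $F_0=\hat U_0\psi'''$. Apply Lemma 4.3 (ii) at the points $s_\pm$ of Lemma 4.2, and add the results with weights $1/(\theta\delta^2|\rho'(s_\pm)|)$. The leading terms cancel, and the sum tends to a positive multiple of $F_0$. Integration by parts gives
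$$\int_0^1\omega F_0\,d\omega=\int_0^1\psi\psi'''\,d\omega=\tfrac12\hat U_0(0)^2>0.\tag{4.4}$$
Since $a'$ takes both signs, Lemma 4.3 (i) produces $F_{U,\lambda}$ for every $U\in\mathcal U$ and every $\lambda$ in a fixed neighbourhood of one.

We claim that some finite nonnegative combination of $F_0$ and these $F_{U,\lambda}$ is strictly positive on $[0,1]$. If not, the Hahn-Banach theorem gives a nonzero finite positive measure $\mu$ on $[0,1]$ against which each of them has a nonpositive integral.

Differentiating at $\lambda=1$ gives $\int(2F+\omega F')\,d\mu=0$ for $F=\hat U^2$. By polarization, this holds for all even $F\in C_c^\infty(-1,1)$. Since $2F+\omega F'=(\omega^2F)'/\omega$, it follows that $\mu=c\,\omega\,d\omega$ on $(0,1)$. Taking $F(0)\ne0$ then shows that $\mu(\{0\})=0$.

Next fix $\lambda>1$ close to one, and let $\hat U$ consist of shrinking bumps of height one at $\pm1/\lambda$. Then $\lambda^{-2}\mu(\{1\})\le\int\hat U^2d\mu\to0$. So $\mu=c\,\omega\,d\omega$ on all of $[0,1]$, with $c>0$. This contradicts (4.4) and proves the claim.

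By uniform convergence, the corresponding nonnegative combination of functions $\Phi$ is strictly positive on $[0,1]$ for small $\theta$. It is also even. Absorbing the square roots of the weights into the signals gives (4.2) with $\Omega=1/\delta$.

*Second case: $a<0$ somewhere.* Let $\Delta=\sup_{r<s}(A(r)-A(s))$, which is positive and finite. Choose $S$ so large that:

- $a\ge1/2$ on $[S,\infty)$, and $A\le A(S)$ on $(-\infty,S]$;
- $\int_{-\infty}^{-S}|a|\le\Delta/2$;
- $A(r)-A(s)>3\Delta/4$ for some $r<s$ with $|s|<S$.

Take a positive even Schwartz function $F$ with transform supported in $[-1/S,1/S]$. Define the Schwartz function $u$ by $u'(s)=-(s-S)F(s-S)$. Integration by parts gives
$$\operatorname{Re}(\hat u-\widehat{Gu})(\omega)=\iint_{r<s}e^{(A(r)-A(s))/\theta}u'(r)\cos(\omega s)\,dr\,ds.$$
Let $|\omega|\le1/S$. On the region $|s|\le S$ the integrand is nonnegative, and its integral is at least $ce^{3\Delta/(4\theta)}$. The regions $s<-S$ and $s>S$ contribute $O(e^{\Delta/(2\theta)})$ and $O(\theta)$. So (4.2) holds for small $\theta$, with this single signal, $n_1=1$ and $\Omega=1/S$. □

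**Proof of Theorem 2.4 (ii):** Fix $\theta$ and signals $u=(u_l)$ as in Proposition 4.1. By compactness, there is $\Lambda>1$ such that
$$\sum_l|\widehat{G^{n_l}u_l}|^2\ge\Lambda^2\sum_l|\hat u_l|^2\quad\text{on }\mathbb R.\tag{4.5}$$
We first build cascades with a continuum of lines, indexed by $\tau\in\mathbb R$. Signals then take values in powers of $\mathcal H=L^2(\mathbb R,d\tau)$. Let $\mathcal G$ apply to the coordinate $\tau$ the filter with parameter $\tau$. For $f\in L^2(\mathbb R)$, write $[f](s)=f(s-\cdot)\in\mathcal H$. Then $\mathcal G[f]=[Gf]$.

*Step 1: an amplifying layer.* Let $\mathcal M=\operatorname{diag}(\mathcal G^{n_l})$. By Plancherel's formula and (4.5), every finite linear combination satisfies
$$\Big\|\sum_ic_i\,\mathcal M[u](s_i)\Big\|\ge\Lambda\Big\|\sum_ic_i\,[u](s_i)\Big\|.$$
Hence there is a contraction $W$, independent of $s$, with
$$W\mathcal M[u]=\Lambda[u].\tag{4.6}$$
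With $c$ from (4.1), put $|X|_*=\sup_{s\le0}e^{cs/2}\|X(s)\|$. By (4.1), $W\mathcal M$ is bounded for this norm, say by $C_1$.

*Step 2: producing $[u]$ from a constant input.* Let $y_j=G^j1$. These functions are bounded and decay exponentially at $-\infty$. Their derivatives
$$y_j'=\frac{A^{j-1}a\,e^{-A/\theta}}{\theta^j(j-1)!}$$
decay exponentially at both ends.

The smooth functions $\widehat{y_j'}$ have no common real zero. Indeed, at such a zero $\omega$, the function $\int e^{-bA(s)}a(s)e^{-i\omega s}ds$, analytic for $\operatorname{Re}b>0$, would vanish to infinite order at $b=1/\theta$. But it is unbounded as $b\to-i\omega$, because $A(s)=s+\text{const}+O(e^{-s})$ at $+\infty$.

By compactness, $\sum_{j\le j_0}|\widehat{y_j'}|^2>0$ on $[-\Omega,\Omega]$ for some $j_0$. Define real Schwartz functions $f_{lj}$ by
$$\hat f_{lj}=\hat u_l\,\overline{\widehat{y_j'}}\Big/\sum_{i\le j_0}|\widehat{y_i'}|^2 .$$
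Then $u_l=\sum_jf_{lj}*y_j'$.

Feed the constant input $1_{[-L,L]}\in\mathcal H$ to each of $\mathcal G,\dots,\mathcal G^{j_0}$. From the outputs, form
$$X_l(s)(\tau)=1_{\tau\ge-L/2}\sum_{j\le j_0}\int_{-L}^Lf_{lj}'(r-\tau)\,y_j(s-r)\,dr.$$
This applies to the outputs a time-independent operator whose norm is at most some $C_2$, independent of $L$. Integration by parts turns the integral into
$$\Big[f_{lj}(r-\tau)y_j(s-r)\Big]_{r=-L}^{r=L}+\int_{-L}^Lf_{lj}(r-\tau)y_j'(s-r)\,dr.$$
So $\|X(s)\|$ is bounded uniformly in $s$ and $L$.

For $-L/4\le s\le0$, the difference $X(s)-[u](s)$ is $O(L^{-N})$ for every $N$. The boundary term at $-L$ is made small by the cutoff in $\tau$, and the one at $L$ by the decay of $y_j$. The remaining errors are tails of $y_j'$ and $u_l$. For $s<-L/4$, the weight in $|\cdot|_*$ is exponentially small. Thus $|X-[u]|_*\le C_NL^{-N}$ for every $N$.

*Step 3: conclusion.* Feed $X/C_2$ to $q$ layers $\mathcal M$, joined by $W$. By (4.6),
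$$\|(W\mathcal M)^qX(0)\|\ge\Lambda^q\|u\|_2-C_1^qC_NL^{-N}.$$
Take $L=\Lambda^q$, and $N$ with $\Lambda^N>C_1$. The constant input has norm $\sqrt{2j_0L}$. For large $q$, the gain is therefore at least $c'\Lambda^{q/2}$, with $c'>0$ independent of $q$.

For fixed $q$, replace $\mathcal H$ by the step functions on a finite grid. Freeze $\tau$ on each grid interval, and compress the input and the contractions to this subspace. As the grid refines and exhausts $\mathbb R$, the outputs converge layer by layer, by (4.1) and dominated convergence.

We obtain finite cascades with $q+1$ layers and gain at least $c'\Lambda^{q/2}/2$. Their lines have length at most $\bar n=\max(j_0,\max_ln_l)$. Choose $\alpha_0<1$ with $\alpha_0^{\bar n}\Lambda^{1/2}>1$. Lemma 3.3 and Proposition 3.1 complete the proof. □

### 4.2. The Gaussian kernel

Take $\zeta=(1,0,\dots,0)$. The rate of a filter is now $\exp(-\lambda e^{-2\sigma})$, where $\lambda=2\pi^2e^{2\tau}$ is an arbitrary positive number.

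A jump of the bandwidth can bring widely different rates close together. On a suitable time scale, it starts the slow filters and slows down the fast ones. We use the first effect to create an overshoot, as in the Gibbs phenomenon, and the second to hold the overshoot at its peak.

**Proof of Theorem 2.5:** *Step 1: an overshoot.* Let $G_1u(t)=\int_0^te^{-(t-r)}u(r)\,dr$ be the filter of rate one, and put
$$F=\frac{G_1^2+2G_1^{n+1}-G_1^{2n}}{\sqrt8},\qquad T=\frac{3n}2.$$
The operator $F$ is realized by two layers, each with two lines of lengths $1$ and $n$. The input is split by $(1,1)^\top/\sqrt2$, the layers are joined by $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, and the outputs are added by $(1,1)/\sqrt2$.

Since $G_1^j1(t)=\mathbb P(\Gamma_j\le t)$, the law of large numbers gives $F1(T)\to3/\sqrt8>1.06$ as $n\to\infty$. Fix $n$ with $F1(T)\ge1.05$. Note that $|Fu(t)|\le\sqrt2\sup_{[0,t]}|u|$.

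*Step 2: the cascade.* Connect $q$ blocks in series, numbered $0\le j<q$. Each consists of the two layers above, followed by one line of length $\ell$, to be fixed below. For a large $R$, put $\lambda_0=R^{2q}$. In block $j$, give the first two layers the parameter $\lambda_0+R^{2j-1}$, and the last line the parameter $\lambda_0-R^{2j+1}$.

The clock is initially $-\infty$. It then passes through the stages $i=0,\dots,q-1$. During stage $i$ it equals $i\ln R$, for a duration $T\exp(\lambda_0R^{-2i})$. Change time so that stage $i$ becomes $[iT,(i+1)T)$. In this stage, the two rates in block $j$ are
$$\exp(-R^{2(j-i)-1})\quad\text{and}\quad\exp(R^{2(j-i)+1}).$$
As $R\to\infty$, the first tends to $0$ before time $jT$ and to $1$ afterwards. The second tends to $\infty$ before time $(j+1)T$ and to $1$ afterwards.

All signals converge uniformly on $[0,qT]$, by induction along the cascade. For the infinite rates, we use that the limiting input is continuous and vanishes at time zero, so the filter follows it uniformly.

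In the limit, let $u_j$ be the input of block $j$, with $u_0=1$, and let $v_j$ be the input of its last line. For $t\ge0$,
$$v_j(jT+t)=F[u_j(jT+\cdot)](t),\qquad u_{j+1}((j+1)T+t)=\mathbb E\,v_j\big((j+1)T+(t-\Gamma_\ell)_+\big).$$
We use these formulas to define the limiting signals beyond time $qT$ as well. Put
$$p_j=u_j(jT),\qquad b_j=\sup_{t\ge0}e^{-t}|u_j(jT+t)-p_j|.$$
Then $|v_j(jT+t)-p_jF1(t)|\le\sqrt2\,b_je^t$. Since $\mathbb Ee^{-\Gamma_\ell}=2^{-\ell}$, we obtain, whenever $p_j>0$,
$$p_{j+1}\ge1.05\,p_j-\sqrt2\,e^Tb_j,\qquad b_{j+1}\le2\sqrt2\,e^T2^{-\ell}(p_j+b_j).$$

Let $\epsilon=0.01e^{-T}/\sqrt2$, and fix $\ell$ with $2\sqrt2\,e^T2^{-\ell}(1+\epsilon)\le\epsilon$. Starting from $p_0=1$ and $b_0=0$, induction gives $b_j\le\epsilon p_j$ and $p_j\ge1.04^j$.

For each $q$, a large finite $R$ thus gives a cascade with $3q$ layers and gain at least $1.03^q$. Its lines have length at most $\bar n=\max(n,\ell)$. Choose $\alpha_0<1$ with $1.03\,\alpha_0^{3\bar n}>1$. Lemma 3.3 gives models with $\|B\|\le\alpha_0$ and unbounded $|x(0)|$. Denote their step clocks by $\sigma_q$.

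*Step 3: one tuning for all the clocks.* Take a sequence $(q_r)$ containing every positive integer infinitely often. Build the tuning in consecutive periods. During period $r$, let $\bar\sigma$ follow the finite part of $\sigma_{q_r}+L_r$. Choose $L_r\ge r$ so large that:

- the bandwidth does not increase;
- the earlier periods contribute at most $2^{-r}$ to $\int e^{\beta(\bar\sigma-L_r)}dt$;
- period $r$ contributes at most $2^{-r}$ to $\sum_k\gamma_k\varepsilon_k^2=\int e^{-d\bar\sigma}dt$.

Then divide each constant stretch into equal steps $\eta_k$. Take them so small that $\gamma_k=\eta_k/\varepsilon_k$ is nonincreasing, is at most $2^{-r}$, and the period contributes at most $2^{-r}$ to $\sum_k\gamma_k^2\varepsilon_k$.

The total duration is infinite, so the tuning is admissible. Taking $k_r$ at the end of the periods with $q_r=q$ shows that it reproduces $\sigma_q$. Proposition 3.1 concludes. □

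## 5. Conclusion

With a shrinking bandwidth, on-policy sampling and a positive definite kernel do not guarantee that TD(0) is stable. On the torus with uniform invariant law, and for kernels satisfying Assumption 2.1, convergence for all problems and all constants in the tuning (2.2) is equivalent to monotonicity of the Fourier transform along rays. For the Gaussian kernel, which has this property, the stepsize conditions (2.1) alone are still insufficient.

The divergent chains are obtained by a category argument, and the discount factors are close to one. We prove unboundedness along a subsequence, with no growth rate. Our examples do not cover smooth transition densities, or power tunings in which $\gamma_k\varepsilon_k$ decreases more slowly than $1/k$.
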